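\documentclass[a4paper]{article}
\usepackage{microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\cO}{\mathcal{O}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\WSP}{\mathrm{WSP}}
\newcommand{\srow}{s_{\mathrm{row}}}
\newcommand{\scol}{s_{\mathrm{col}}}
\newcommand{\scell}{s_{\mathrm{cell}}}

\title{On the Workflow Satisfiability Problem beyond Hierarchies:\\ A Dichotomy for Class-Independent Constraint Languages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \emph{workflow satisfiability problem} (WSP) asks for an assignment of authorized users to the $k$ steps of a workflow that obeys a given set of constraints. Class-independent constraints depend only on which of the chosen users share a department, a project or some other class. Crampton, Gagarin, Gutin, Jones and Wahlstr\"om proved that WSP with such constraints is fixed-parameter tractable when the partitions into classes are nested. When the partitions cross, some constraint languages remain tractable and others do not.

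We locate the boundary between the two cases. Fix a number of user attributes, a hereditary class of organizations, and a language of constraints that compare attributes for equality. The language need not be closed under negation. Assume, for some $\rho\ge2$, that either the constraints have arity at most $\rho$ or the class is defined by forbidden sets of at most $\rho$ users. If workflows with a bounded number of steps can express arbitrarily large grids, then WSP is W[1]-hard. Otherwise, for every $\varepsilon>0$, WSP with $n$ users can be solved in time $f(k)\,n^{\rho-1+\varepsilon}$ for some function $f$, by an algorithm that needs no further knowledge of the class or the language. In particular, for a fixed number of unrestricted partitions, every language is either W[1]-hard or solvable in time $f(k)\,n^{1+\varepsilon}$.
\end{abstract}

\section{Introduction}

Access control for a business process involves two kinds of rule. Authorizations say who may carry out each step, and constraints relate the people who carry out different steps. An expense claim, for instance, might have to be approved within the claimant's department and audited by somebody outside the claimant's project. The {\sc Workflow Satisfiability Problem} (WSP) asks whether all such rules can be obeyed at once. It arises when a workflow is designed, and again whenever a running system has to decide whether to grant a request.

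Wang and Li~\cite{WaLi} proposed the number $k$ of steps as a parameter. They showed that WSP is W[1]-hard in general but fixed-parameter tractable (FPT) for some simple constraints. Much of the later work asks which types of constraint keep the problem FPT. Cohen \emph{et al.}~\cite{Cohen} proved that all \emph{user-independent} constraints do so. These are the constraints that depend only on which steps go to the same user. Building on~\cite{CrGuYe}, Crampton \emph{et al.}~\cite{CI} extended this result to \emph{class-independent} constraints, which depend only on which steps go to the same class of a partition of the users. Their algorithm handles $r$ partitions in time $O^*(2^{k\log((r+1)k)})$, provided that each partition refines the previous one.

The last condition excludes our expense claim, because projects usually cut across departments. Karapetyan and Gutin~\cite{KaGu} point out that the need for a hierarchy is restrictive. However, it cannot simply be dropped. If we regard each user as an edge joining a department to a project, then the constraints ``same department'' and ``same project'' allow a workflow to search for a subgraph of an arbitrary bipartite graph. By contrast, ``same department'' and ``different projects'' are tractable together. Conditional constraints are more delicate: Examples~\ref{ex:lang} and~\ref{ex:grid} give two similar rules that require a common project, only one of which causes hardness. The answer also depends on which organizations can occur.

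Existing general results do not settle the question. First-order model checking is FPT on nowhere dense classes~\cite{GKS} and, by a recent theorem of Dreier, M\"ahlmann and Toru\'nczyk~\cite{DMT}, on all monadically dependent classes of binary structures. These theorems allow all formulas, and so they do not apply to two arbitrary partitions. Bulatov's dichotomy for conservative constraint satisfaction~\cite{Bulatov} distinguishes between languages, but it concerns a fixed finite domain, where the parameter $k$ makes the problem trivial. Jonsson \emph{et al.}~\cite{JLVW} study languages with few variables and an unbounded domain, but their constraints are built from maps into a fixed finite set.

In this paper, we classify the language and the organization together. Users have a fixed number of attributes, constraints are arbitrary conditions on the equalities between these attributes, and authorizations are unrestricted. We allow any language and any hereditary class of organizations, as long as the language has bounded arity or the class is given by finitely many forbidden sub-organizations. Our main contribution is to show that there is only one obstruction to tractability in this setting, namely the ability to express large grids with a bounded number of steps. Our second contribution is an algorithm that is FPT whenever this obstruction is absent. Its running time is almost linear in the number of users if the constraints are binary or the organization is unrestricted. Finally, we work out what becomes of the nesting condition in~\cite{CI}: any further partitions may be added, provided that they are used only to keep users apart.

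The algorithm succeeds because every tractable case conceals a hierarchy. We repeatedly either attach a derived attribute to the users or remove a local configuration, until the remaining users all look alike. We then consider the strongest equalities between steps that small workflows can enforce. Unless there is a grid, these equalities are nested, and a plan that satisfies them and no others is valid.

Several ingredients have known antecedents. Colour coding~\cite{AYZ} was applied to disequalities by Papadimitriou and Yannakakis~\cite{PaYa}. Our preprocessing is in the spirit of F\"uredi's homogeneous set systems~\cite{Furedi} and Marx's uniform instances~\cite{Marx13}. Our grids are a negation-free form of the coding configurations of Baldwin and Shelah~\cite{BaSh}. Lemma~\ref{lem:walks} is a coloured variant of results on short subdivisions in graphs of polynomial degree~\cite{Jiang,Tomon}.

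Section~\ref{sec:wsp} gives the definitions and states the dichotomy, and Section~\ref{sec:hard} proves hardness. Sections~\ref{sec:shapes} and~\ref{sec:uniform} describe the preprocessing. Sections~\ref{sec:real} and~\ref{sec:rigid} contain the structural argument, which we turn into an algorithm in Section~\ref{sec:alg}. Section~\ref{sec:partial} deals with partially nested partitions, and Section~\ref{sec:con} lists what remains open.

\section{Workflow Satisfiability}\label{sec:wsp}

We write $[m]=\{1,\dots,m\}$, and take logarithms to base 2. Fix a number $d$ of \emph{attributes}. A \emph{user} is a tuple $u=(u[1],\dots,u[d])$ of positive integers, which we call \emph{values}. An \emph{organization} is a finite set $U$ of users. Attribute $q$ defines an equivalence relation $\sim_q$, where $u\sim_q u'$ if $u[q]=u'[q]$. An attribute that holds a unique identifier gives the relation $=$. We also allow different attributes to be compared, as in ``the manager of $u$ is $u'$''.

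A \emph{workflow} $W=(S,U,A,C)$ consists of a set $S$ of $k$ \emph{steps}, an organization $U$ of $n$ users, a set $A(s)\subseteq U$ for each step $s$, and a set $C$ of constraints. A \emph{plan} $\pi:S\to U$ is \emph{authorized} if $\pi(s)\in A(s)$ for all $s$, and \emph{valid} if it also satisfies every constraint. WSP asks whether a valid plan exists. We assume that $k,n\ge2$ and, after sorting, that all values lie in $[dn]$.

\subsection{Constraint Languages and Classes of Organizations}

The \emph{pattern} of a map $\pi:T\to U$ is the partition of $T\times[d]$ in which $(s,q)$ and $(t,q')$ share a block if and only if $\pi(s)[q]=\pi(t)[q']$. A \emph{constraint type} of arity $p$ is a set of partitions of $[p]\times[d]$. A \emph{constraint} applies a type to a sequence of $p$ distinct steps, its \emph{scope}. It is satisfied if the pattern of the plan on the scope belongs to the type. Every constraint that is class-independent for some $\sim_q$, in the sense of~\cite{CI}, has this form.

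A \emph{language} $\Gamma$ is any set of types, and a \emph{$\Gamma$-constraint} is a constraint with its type in $\Gamma$. A partition of $S\times[d]$ is \emph{eligible} if it satisfies every constraint in $C$. Our algorithms use $C$ only to test each of these partitions once for eligibility, and we count such a test as one operation.

\begin{example}\label{ex:lang}
Let attribute 1 be the department and attribute 2 the project, and consider the types
\[
\begin{array}{ll}
R_1:\ s_1\sim_1 s_2, &\qquad R_3:\ \text{if } s_1\sim_1 s_2 \text{ then } s_1\sim_2 s_2,\\
R_2:\ s_1\nsim_2 s_2, &\qquad R_4:\ \text{if } s_1\sim_1 s_2 \text{ then } s_3\sim_2 s_4.
\end{array}
\]
We will see in Section~\ref{sec:partial} that $\{R_1,R_2,R_3\}$ is tractable, however the departments and projects intersect.
\end{example}

A class $\cO$ of organizations is \emph{hereditary} if it is closed under taking subsets and under injective renaming of values. We write $\WSP(\cO,\Gamma)$ for WSP restricted to workflows with $U\in\cO$ and with $\Gamma$-constraints only. The parameter is $k$.

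\begin{definition}
Let $\cO$ be hereditary and $\rho\ge2$. The pair $(\cO,\Gamma)$ is \emph{$\rho$-bounded} if at least one of the following holds.
\begin{itemize}
\item[(A)] Every type in $\Gamma$ has arity at most $\rho$.
\item[(B)] An organization is in $\cO$ whenever all its subsets of at most $\rho$ users are.
\end{itemize}
\end{definition}

Thus (A) covers every finite language over every hereditary class. Condition (B) covers every language, finite or not, over a class with finitely many forbidden sub-organizations. The class of all organizations and the class of nested organizations studied in~\cite{CI} both satisfy (B) with $\rho=2$.

\subsection{Grids}

\begin{definition}
A workflow has an \emph{$m$-grid} if there are distinct steps $\srow$, $\scol$, $\scell$ and users $a_i,b_j,c_{ij}$ ($i,j\in[m]$) such that, for all $i,i',j,j'\in[m]$,
\begin{itemize}
\item some valid plan assigns $a_i$ to $\srow$ and $c_{i'j'}$ to $\scell$ if and only if $i=i'$;
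\item some valid plan assigns $b_j$ to $\scol$ and $c_{i'j'}$ to $\scell$ if and only if $j=j'$.
\end{itemize}
The pair $(\cO,\Gamma)$ \emph{expresses grids} if there is a number $g$ such that, for every $m$, some instance of $\WSP(\cO,\Gamma)$ with at most $g$ steps has an $m$-grid.
\end{definition}

\begin{example}\label{ex:grid}
Let $c_{ij}$ be a user in department $i$ and project $j$, and authorize all users for four steps $\srow,\scol,\scell,s$. The constraints $R_1(\srow,\scell)$, $R_1(\srow,s)$ and $R_4(\srow,s,\scol,\scell)$ give an $m$-grid with $a_i=c_{i1}$ and $b_j=c_{1j}$. So $\{R_1,R_4\}$ expresses grids over the class of all organizations.
\end{example}

We can now state our main result.

\begin{theorem}\label{thm:main}
Let $\cO$ be hereditary and let $(\cO,\Gamma)$ be $\rho$-bounded.
\begin{itemize}
\item[(a)] If $(\cO,\Gamma)$ expresses grids, then $\WSP(\cO,\Gamma)$ is W[1]-hard. Unless the Exponential Time Hypothesis fails, it cannot be solved in time $f(k)\,n^{o(k/\log k)}$ for any function $f$.
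\item[(b)] Otherwise, for every $\varepsilon>0$, $\WSP(\cO,\Gamma)$ can be solved in time $f(k)\,n^{\rho-1+\varepsilon}$ for some function $f$.
\end{itemize}
The algorithm in (b) is deterministic, depends only on $d$, $\rho$ and $\varepsilon$, and returns a valid plan if there is one.
\end{theorem}

As in~\cite{DMT}, we do not require $f$ to be computable, since $\cO$ may be an undecidable class. Under (B), our proof does give a computable $f$.

\section{Arrays and Hardness}\label{sec:hard}

An \emph{$m$-array} places a tuple $w_{ij}$ of values in each \emph{cell} $(i,j)\in[m]^2$, all tuples having the same set of coordinates. It is \emph{canonical} if there are an equivalence relation $\approx$ on the coordinates and sets $\tau(z)\subseteq\{\text{row},\text{column}\}$, equal for equivalent coordinates, such that
\[
w_{ij}[z]=w_{i'j'}[z'] \iff z\approx z' \text{ and the cells $(i,j)$, $(i',j')$ agree on } \tau(z).
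\]
We say that $z$ \emph{depends on} the members of $\tau(z)$. The next lemma is a standard form of the canonical Ramsey theorem for products~\cite{Rado}.

\begin{lemma}\label{lem:canon}
For all $m$ and $t$ there is an $M$ such that every $M$-array with at most $t$ coordinates has $m$ rows and $m$ columns that form a canonical array.
\end{lemma}
\begin{proof}
Assume $m\ge3$. Colour each $2\times2$ subarray by the equalities among its entries. The product Ramsey theorem~\cite{GRS} gives a monochromatic $m\times m$ subarray. In it, the truth of $w_{ij}[z]=w_{i'j'}[z']$ depends only on $z$, $z'$, the relative order of $i,i'$ and that of $j,j'$.

Suppose that such an equality holds with $i<i'$. Then $w_{1j}[z]=w_{3j'}[z']=w_{2j}[z]$ and $w_{2j'}[z']=w_{1j}[z]=w_{3j'}[z']$, so neither $z$ nor $z'$ varies with the row. The same argument applies to $i>i'$ and to columns. Let $\tau(z)$ be the set of indices with which $z$ varies. If $w_{ij}[z]=w_{i'j'}[z']$, then the two cells agree on $\tau(z)\cup\tau(z')$. Hence $w_{ij}[z]=w_{ij}[z']$, and so $z$ and $z'$ are equal in every cell. Take this last property as the definition of $z\approx z'$.
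\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Take an instance with at most $g$ steps and a large grid. For each cell $(i,j)$, choose valid plans $\pi_{ij}$ and $\pi'_{ij}$ that witness the pairs $(a_i,c_{ij})$ and $(b_j,c_{ij})$. List the values of both plans as a tuple, and pass to a canonical $m$-array. There are only finitely many possibilities for the steps, the constraints, the three special steps, $\approx$ and $\tau$. One possibility therefore occurs for infinitely many $m$ and, by taking subarrays, for all $m$.

This finite information determines the array up to renaming of values. So in time polynomial in $m$ we can build a workflow $W_m$ with the same constraints, in which $A(s)$ consists of the users $\pi_{ij}(s)$ and $\pi'_{ij}(s)$, and which has no other users. Its organization has $O(m^2)$ users and is in $\cO$, because $\cO$ is hereditary. It has an $m$-grid, because we have kept the witnesses and created no new valid plans.

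Binary constraint satisfaction with $t$ constraints over the domain $[m]$ is W[1]-hard for the parameter $t$. Marx~\cite{Marx10} proved, in terms of {\sc Partitioned Subgraph Isomorphism}, that it has no $f(t)\,m^{o(t/\log t)}$ algorithm under the Exponential Time Hypothesis. Replace each variable by a left and a right copy, constrained to be equal. We may then assume that every constraint joins a left variable to a right variable.

Create a step for each left variable, authorized for the $a_i$, and a step for each right variable, authorized for the $b_j$. For each constraint, create a step authorized for those $c_{ij}$ for which $(i,j)$ is allowed, and take two copies of the steps and constraints of $W_m$. In the first copy, identify $\srow$ and $\scell$ with the steps of the left variable and of the constraint. In the second, identify $\scol$ and $\scell$ with the steps of the right variable and of the constraint. Intersect the authorizations of identified steps. By the definition of a grid, this workflow is satisfiable if and only if the given instance is. It has $O(t)$ steps and the same organization as $W_m$.
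\end{proof}

\section{Plans, Records and Shapes}\label{sec:shapes}

We now turn to Theorem~\ref{thm:main}(b). As in~\cite{CI}, we consider the eligible patterns one at a time. Fix an eligible partition $E$ of $S\times[d]$. We call its blocks \emph{labels} and write $V$ for the set of labels. Let $\kappa=kd$, so that $|V|\le\kappa$.

A \emph{labelling} is a partial map $\lambda$ from values to $V$. It \emph{fits} a plan $\pi$ with pattern $E$ if $\lambda(\pi(s)[q])$ is always the block containing $(s,q)$. We use the following standard fact. It holds because $\mathrm{lcm}(1,\dots,z)\ge2^{z-1}$, whereas the product of the pairwise differences of $t$ values is at most $(dn)^{t^2/2}$.

\begin{proposition}\label{prop:hash}
Any $t$ distinct values in $[dn]$ are pairwise incongruent modulo some positive integer $z\le t^2\log(dn)+2$.
\end{proposition}

By trying every such modulus for $t=\kappa$, and every assignment of distinct residues to the labels, we obtain $(\kappa\log n)^{O(\kappa)}$ \emph{candidate labellings}. Every plan with pattern $E$ is fitted by one of them. Fix a candidate $\lambda$.

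We will store extra values alongside a user's attributes. For each step $s$, let $e_s\subseteq V$ contain at least the blocks of $(s,1),\dots,(s,d)$. A \emph{record for $s$} is a set consisting of one value of each label in $e_s$. Its \emph{user} is the tuple whose $q$th entry is the value labelled by the block of $(s,q)$.

\begin{definition}
A \emph{table} $\cL$ specifies, for each step $s$, such a set $e_s$ and a list $L_s$ of records for $s$, whose users are distinct and belong to $A(s)$. It \emph{retains} a plan $\pi$ if $\pi$ has pattern $E$, $\lambda$ fits $\pi$, and, for every $s$, the values used by $\pi$ with labels in $e_s$ form a record in $L_s$.
\end{definition}

In the \emph{initial table}, each $e_s$ is as small as possible and $L_s$ contains every record whose user is in $A(s)$. It retains all authorized plans fitted by $\lambda$.

\begin{definition}
A \emph{shape} consists of a finite non-empty set of \emph{positions}, a step $s_\alpha$ for each position $\alpha$, and sets $K_{\alpha\beta}=K_{\beta\alpha}\subseteq V$ such that
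\begin{equation}\label{eq:shape}
K_{\alpha\alpha}=e_{s_\alpha}\qquad\text{and}\qquad K_{\alpha\beta}\cap K_{\beta\gamma}\subseteq K_{\alpha\gamma}
\end{equation}
for all positions $\alpha,\beta,\gamma$. A family of records $x_\alpha$ for the steps $s_\alpha$ \emph{has} this shape if $\lambda(x_\alpha\cap x_\beta)=K_{\alpha\beta}$ for all $\alpha,\beta$. If also $x_\alpha\in L_{s_\alpha}$ for all $\alpha$, the family is a \emph{realization} in $\cL$.
\end{definition}

Different positions may have the same step. We write $\Sigma|_I$ for the restriction of $\Sigma$ to a set $I$ of positions. We write $\Sigma'\le\Sigma$ if the two shapes have the same positions and steps and $K'_{\alpha\beta}\subseteq K_{\alpha\beta}$ throughout. A shape is \emph{small} if it has at most $\rho$ positions. A shape with two positions is a \emph{link}, written $(s,t,K)$.

A shape determines the pattern of its users. Indeed, attribute $q$ at $\alpha$ equals attribute $q'$ at $\beta$ if and only if $(s_\alpha,q)$ and $(s_\beta,q')$ lie in the same block of $E$ and this block is in $K_{\alpha\beta}$. We can therefore speak of a shape satisfying a constraint placed on its positions.

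A \emph{shape on} $T\subseteq S$ has the steps in $T$ as its positions. The largest one is the \emph{full shape}, with $K_{st}=e_s\cap e_t$. Its pattern is the restriction of $E$, so it satisfies every constraint of $C$ whose scope lies in $T$. A table that retains a plan realizes all full shapes.

\section{Uniform Tables}\label{sec:uniform}

Let $D$ and $h$ be positive integers, to be chosen later. A \emph{test} is a pair $(\sigma,\alpha)$, where $\sigma$ is a small shape and $\alpha$ is one of its positions. For a realization with $x_\alpha=x$, the set of values that it uses outside $x$ is its \emph{petal} at $x$.

To run the test on $x\in L_{s_\alpha}$, we greedily choose petals at $x$ of realizations of $\sigma$, each disjoint from those chosen before. An empty petal may be chosen repeatedly. There are two outcomes.
\begin{itemize}
\item If we obtain $D+1$ petals, then $x$ \emph{passes}. In this case every set of at most $D$ values is avoided by some petal at $x$.
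\item Otherwise $x$ \emph{fails}, and we let $B(x)$ be the union of the chosen petals. This set has at most $\rho\kappa D$ values, is disjoint from $x$, and meets every petal at $x$.
\end{itemize}

A small shape is \emph{live} for $\cL$ if it has a realization in $\cL$. Put $\cL^0=\cL$. For $r<h$, obtain $\cL^{r+1}$ from $\cL^r$ by deleting every record that fails, in $\cL^r$, a test whose shape is live for $\cL$. We denote the lists of $\cL^r$ by $L^r_s$.

\begin{definition}
A table $\cL$ is \emph{uniform} if no list of $\cL^h$ is empty and every small full shape is live.
\end{definition}

\begin{lemma}\label{lem:branch}
There is a number $\Delta\ge1$, computable from $k$, $d$ and $\rho$ alone, with the following property. Given a table $\cL$, we can compute in time $n^{\rho-1}(2hD\log n)^{\Delta}$ a collection of uniform tables such that every plan retained by $\cL$ is retained by one of them.
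\end{lemma}
\begin{proof}
We use a search tree. At a node with table $\cL$, compute $\cL^0,\dots,\cL^h$. If $\cL$ is uniform, output it. Otherwise, branch over all choices of
\begin{itemize}
\item a level $r<h$ and a test $(\sigma,\alpha)$ with $\sigma$ live;
\item a modulus $z$ within the bound of Proposition~\ref{prop:hash} for $t=\kappa+\rho\kappa D$;
\item a residue modulo $z$ for each label.
\end{itemize}
Let $s=s_\alpha$, and let $Y$ be the set of labelled values that have the residue chosen for their label. Start from $\cL^r$. Delete from $L^r_s$ the records that passed the test in $\cL^r$, and delete from all lists the records not contained in $Y$. From the result, form the following children.
\begin{itemize}
\item \emph{Removal.} Keep only those records $x$ for $s$ with $B(x)\cap Y=\emptyset$.
\item \emph{Extension}, one child for each label $v\notin e_s$. Keep only those records $x$ for $s$ such that $B(x)\cap Y$ has exactly one value of label $v$. Add this value to $x$, and add $v$ to $e_s$.
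\end{itemize}

Suppose that $\cL$ retains $\pi$ and is not uniform. Then $\cL^h$ does not retain $\pi$. So for some $r<h$, the table $\cL^r$ retains $\pi$ and the record $x$ of $\pi$ for some step $s$ fails a test there. Choose $z$ so that the values that are used by $\pi$ or lie in $B(x)$ are pairwise incongruent, and choose the residues of the values of $\pi$. Then $Y$ contains all values of $\pi$, and every member of $B(x)\cap Y$ is a value of $\pi$. If $B(x)\cap Y$ is empty, the removal child retains $\pi$. Otherwise it contains the value of $\pi$ with some label $v$. We have $v\notin e_s$, since $B(x)$ is disjoint from $x$, and the extension child for $v$ retains $\pi$.

Next we bound the tree. The shape $\sigma$ is not live for the removal child, because a realization would use only values in $Y$ and would have to meet $B(x_\alpha)$. A removal makes no new shape live. So the number of consecutive removals is at most the number of small shapes. There are at most $k\kappa$ extensions on a branch. Hence the depth is bounded in terms of $k$, $d$ and $\rho$ alone. Each node has $h(D\log n)^{O(\kappa)}$ children, up to a factor that depends only on $k$, $d$ and $\rho$.

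It remains to implement the tests. Shapes with one position are trivial. For any other shape, to find the next petal at $x$, enumerate the records at all positions except $\alpha$ and one further position $\beta$. There are at most $n^{\rho-2}$ choices. The record at $\beta$ must have prescribed values for some labels, and for the other labels it must avoid a known set of $O(\rho\kappa D)$ values. So it must lie in one of $O(\rho\kappa D)^\kappa$ axis-parallel boxes. A range tree~\cite{Bentley} finds a record in a box in time $(\log n)^{O(\kappa)}$, after preprocessing in time $n(\log n)^{O(\kappa)}$. Each test requires at most $(D+1)n$ petals, and the bound follows.
\end{proof}

\section{Checking Realizability}\label{sec:real}

In this section and the next, $(\cO,\Gamma)$ is $\rho$-bounded and $\cL$ is a uniform table for an instance of $\WSP(\cO,\Gamma)$. Let $0<\eta\le1$. There are at most $\Lambda=k^22^\kappa$ links, and we put
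\begin{equation}\label{eq:par}
G=2\rho\,k^{2(\Lambda+1)},\qquad J=\lceil12/\eta\rceil,\qquad h=JG,\qquad D=\lceil n^\eta\rceil .
\end{equation}
We assume that $n$ is large enough that $D\ge2G\kappa$.

Suppose that $\Sigma_1$ and $\Sigma_2$ have exactly one common position $\gamma$, with the same step in both. Their \emph{gluing} extends both shapes by putting $K_{\alpha\beta}=K_{\alpha\gamma}\cap K_{\gamma\beta}$ for $\alpha$ in $\Sigma_1$ and $\beta$ in $\Sigma_2$. It is the shape of two families that share $x_\gamma$ and have no other values in common. By~\eqref{eq:shape}, it is the least shape that restricts to $\Sigma_1$ and $\Sigma_2$.

\begin{lemma}\label{lem:glue}
Let $\Sigma$ have $p\le G$ positions and be obtained from live shapes by repeated gluing. Let $\alpha$ be a position, let $p-1\le r\le h$ and $x\in L^r_{s_\alpha}$, and let $F$ be a set of at most $D-(p-1)\kappa$ values. Then $\Sigma$ has a realization in $\cL^{r-p+1}$ with $x_\alpha=x$ whose petal at $x$ avoids $F$.
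\end{lemma}
\begin{proof}
We use induction on the number of gluings. If $\Sigma$ is live, then either $p=1$ and there is nothing to prove, or $x$ passed the test $(\Sigma,\alpha)$ in $\cL^{r-1}$.

Otherwise, let $\Sigma$ be the gluing at $\gamma$ of $\Sigma_1$ and $\Sigma_2$, with $p_1$ and $p_2$ positions and with $\alpha$ in $\Sigma_1$. Thus $p_1+p_2=p+1$. Realize $\Sigma_1$ in $\cL^{r-p_1+1}$ with a petal at $x$ that avoids $F$. Add to $F$ the values of this realization outside $x_\gamma$, of which there are at most $(p_1-1)\kappa$. Now realize $\Sigma_2$ in $\cL^{r-p+1}$ with a petal at $x_\gamma$ that avoids the enlarged set. Together the two families realize $\Sigma$ as required.
\end{proof}

A shape is \emph{admissible} if all its small restrictions are live. Every shape realized in $\cL$ is admissible.

\begin{lemma}\label{lem:adm}
The gluing of two admissible shapes is admissible.
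\end{lemma}
\begin{proof}
Take at most $\rho$ positions that do not all lie in one of the two shapes, and add the common position. The resulting set has at most $\rho$ positions in each shape. So the restriction to it is a gluing of two live shapes, which is realized in $\cL$ by Lemma~\ref{lem:glue} and uniformity.
\end{proof}

A shape is \emph{nested} if, for each position $\alpha$, the sets $K_{\alpha\beta}$ form a chain under inclusion. Equivalently, for any two values, the sets of positions that hold them are disjoint or comparable. Nested shapes take the place of the nested partitions of~\cite{CI}.

\begin{lemma}\label{lem:nested}
Let $N$ be a nested shape and $I$ a non-empty set of its positions. Then $N$ can be obtained from $N|_I$ by gluing on links of $N$, one at a time.
\end{lemma}
\begin{proof}
Let $\beta\notin I$, and choose $\gamma\in I$ with $K_{\beta\gamma}$ largest. For $\alpha\in I$ we have $K_{\beta\alpha}=K_{\gamma\beta}\cap K_{\beta\alpha}\subseteq K_{\gamma\alpha}$. With~\eqref{eq:shape}, this gives $K_{\beta\alpha}=K_{\beta\gamma}\cap K_{\gamma\alpha}$. So $N|_{I\cup\{\beta\}}$ is the gluing of $N|_I$ and $N|_{\{\beta,\gamma\}}$. Now repeat the argument.
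\end{proof}

\begin{proposition}\label{prop:greedy}
A nested shape on $S$ whose links are all live is realized in $\cL$, and a realization can be found by scanning each list once.
\end{proposition}
\begin{proof}
Order the steps, and choose the first record from $\cL^h$. As the $t$th record, choose any record from $\cL^{h-t+1}$ that has the required intersections with those already chosen. To see that one exists, note that by the proof of Lemma~\ref{lem:nested} the new position is glued to an earlier one by a live link. The earlier record passed the test for this link in $\cL^{h-t+1}$. So some petal avoids the at most $k\kappa\le D$ values used so far.
\end{proof}

\section{Rigid Shapes}\label{sec:rigid}

We now show that, in the absence of grids, some shape as in Proposition~\ref{prop:greedy} satisfies all the constraints. Fix one of the conditions (A) and (B) that holds. Under (A), call a shape \emph{constructible} if it is obtained from live shapes by repeated gluing. Under (B), call every admissible shape constructible. In both cases, constructible shapes are admissible, include the live shapes, and are closed under gluing. Moreover, every admissible shape on the scope of a constraint is constructible.

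\begin{definition}
A shape $\Sigma$ is \emph{rigid} if no admissible shape $\Sigma'<\Sigma$ satisfies all the $\Gamma$-constraints on its positions that $\Sigma$ satisfies. A \emph{gadget} is a constructible rigid shape.
\end{definition}

\subsection{Gadgets and Grids}

In a graph with coloured vertices, an \emph{$M$-system} is a family of walks $P_{ij}$ ($i,j\in[M]$) of positive length with the following properties. The first vertex of $P_{ij}$ depends only on $i$, the last vertex depends only on $j$, and $P_{ij}$ and $P_{i'j'}$ have no colour in common whenever $i\ne i'$ and $j\ne j'$.

\begin{lemma}\label{lem:walks}
Let $n$ be sufficiently large in terms of $M$ and $\eta$. Consider a graph with at most $2n$ coloured vertices, and vertex sets $Z_0\supseteq\dots\supseteq Z_J\ne\emptyset$. Suppose that, for $r<J$, every vertex of $Z_{r+1}$ has neighbours of at least $n^\eta/2$ colours in $Z_r$. Then there is an $M$-system of walks of length at most $4J$.
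\end{lemma}
\begin{proof}
For a vertex $y$ and a set $F$ of colours, let $R_r(y,F)$ be the set of ends of walks from $y$ of length at most $r$ in which no vertex after the first has a colour in $F$. Put $\varphi=\lfloor n^\eta/(4J)\rfloor$ and
\[
\mu_r=\min\bigl\{\,|R_r(y,F)| : y\in Z_r,\ |F|\le(J-r)\varphi\,\bigr\}.
\]
We have $\mu_0=1$ and $\mu_J\le2n$. So $\mu_{r+1}\le\theta\mu_r$ for some $r<J$, where $\theta=(2n)^{1/J}$. Let $y$ and $F$ attain $\mu_{r+1}$. Since $|F|\le n^\eta/4$, there is a set $X$ of $t=\lfloor n^{\eta/3}\rfloor$ neighbours of $y$ in $Z_r$ with distinct colours outside $F$.

We build a graph $H$ on $X$. Start with no edges, and let $F'$ be the set of colours of $X$. Suppose that two distinct vertices of $X$, not yet adjacent in $H$, are joined by a walk of length at most $2J$ whose inner vertices have colours outside $F'$. Then add this edge to $H$, store the walk, and add its colours to $F'$. Continue for as long as possible. At the end, $|F'|\le t+Jt^2\le\varphi$.

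For $x\in X$, the set $R_r(x,F\cup F')$ has at least $\mu_r$ elements and is contained in $R_{r+1}(y,F)$. It contains no other vertex of $X$. If two of these sets met, we would have a walk that makes the corresponding vertices adjacent in $H$. Hence an independent set of $H$ has at most $\theta=O(t^{1/4})$ vertices. By Tur\'an's theorem, $H$ has $\Omega(t^{7/4})$ edges.

A graph on $t$ vertices that excludes a fixed bipartite subgraph with all degrees at most two on one side has $O(t^{3/2})$ edges~\cite{AKS}. So $H$ contains $K_{M,M}$ with every edge subdivided once. Replacing the edges of this subgraph by their stored walks gives the $M$-system.
\end{proof}

\begin{lemma}\label{lem:key}
Suppose that $(\cO,\Gamma)$ does not express grids. There is an $n_0$, depending only on $\cO$, $\Gamma$, $\rho$, $k$ and $\eta$, such that if $n\ge n_0$ then every gadget with at most $G$ positions is nested. Under (B), the condition $D\ge2G\kappa$ is enough.
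\end{lemma}
\begin{proof}
Let $\ell_0=\max\{4J,2\rho+1\}$. Choose $m\ge2$ such that no instance of $\WSP(\cO,\Gamma)$ with at most $\ell_0G$ steps has an $m$-grid. Let $M$ be large in terms of $m$, $\ell_0$, $G$ and $\kappa$.

Suppose that a gadget $\Sigma$ with at most $G$ positions is not nested. Then there are distinct positions $\alpha,\beta,\gamma$ and labels
\[
v\in K_{\alpha\beta}\setminus K_{\alpha\gamma},\qquad w\in K_{\alpha\gamma}\setminus K_{\alpha\beta}.
\]
By~\eqref{eq:shape}, neither $v$ nor $w$ lies in $K_{\beta\gamma}$.

\medskip\noindent{\bf A graph of copies of $\Sigma$.}
A \emph{$\Sigma$-graph} is a bipartite graph with the following additional data. Vertices on one side carry records for $s_\beta$ and are coloured by their values of label $v$. Vertices on the other side carry records for $s_\gamma$ and are coloured by their values of label $w$. Each edge carries a family of shape $\Sigma$ whose records at $\beta$ and $\gamma$ are those of its ends. We require that the family of all these records has an admissible shape, and that their users form an organization in $\cO$. We claim that some $\Sigma$-graph has an $M$-system of walks of length at most $\ell_0$.

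Under (A), take $L_{s_\beta}$ and $L_{s_\gamma}$ as the two sides. Join two records if they occur at $\beta$ and $\gamma$ in a realization of $\Sigma$ in $\cL$, and let the edge carry one such realization. All records come from $\cL$, so this is a $\Sigma$-graph. Let $Z_r$ consist of the vertices in $\cL^{rG}$. Since $v,w\notin K_{\beta\gamma}$, the colour of either end of an edge lies in the petal at the other end. By Lemma~\ref{lem:glue}, a vertex of $Z_{r+1}$ therefore has a neighbour in $Z_r$ that avoids any given set of at most $D/2$ colours. For large $n$, Lemma~\ref{lem:walks} proves the claim.

Under (B), we build the graph from new values. Replace each edge of $K_{M,M}$ by a path of length $2\rho+1$. Give each edge of the resulting bipartite graph its own family of shape $\Sigma$, and identify values only as needed to make the records at each vertex agree. The values in $x_\beta\cap x_\gamma$ then become common to all edges. Any other value of a vertex record occurs only on the edges at that vertex, and each remaining value occurs on one edge. So all vertices have different colours, and the $M^2$ paths form an $M$-system.

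In this graph, the records along any subtree have a shape obtained by gluing copies of $\Sigma$, which is admissible by Lemma~\ref{lem:adm}. Any $\rho$ records lie on at most $\rho$ edges. These edges contain no cycle, so they lie in a spanning tree. Hence the whole family has an admissible shape. It follows that any $\rho$ of its users form, up to renaming, a subset of $U$. By (B), the users form an organization in $\cO$. This proves the claim.

In either case, two records for the same step that have the same user are equal. This is because their link is live, and the users in a list of $\cL$ are distinct.

\medskip\noindent{\bf A workflow along the walks.}
By the product Ramsey theorem, we may pass to a subsystem in which all walks have the same length $\ell$ and start on the same side. Take $\ell$ copies of the set of positions of $\Sigma$, one for each edge of a walk. In consecutive copies, identify the two positions that correspond to the common vertex. Call the resulting set $X$. Each walk $P_{ij}$ places a record at every position of $X$. This gives an array whose coordinates are pairs of a position and a label. By Lemma~\ref{lem:canon}, we may assume that it is a canonical $m$-array.

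Call distinct positions $\delta,\delta'$ in one copy \emph{row-adjacent} if their common value of some label in $K_{\delta\delta'}$ depends on the row. Define \emph{column-adjacent} in the same way.

Let $W'$ be the workflow whose steps are the elements of $X$. For each position, authorize the users that occur there in the array. On each copy, impose all the $\Gamma$-constraints that $\Sigma$ satisfies. This is an instance of $\WSP(\cO,\Gamma)$ with at most $\ell_0G$ steps.

The authorized plans of $W'$ are obtained by choosing a cell for each position. Since the array is canonical, the chosen records at $\delta$ and $\delta'$ in one copy agree on a label if and only if the label is in $K_{\delta\delta'}$ and the two cells agree on the indices on which its value depends. So on each copy the chosen records have an admissible shape $\Sigma'\le\Sigma$. By rigidity, the constraints on that copy hold if and only if $\Sigma'=\Sigma$. We conclude:
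\begin{itemize}
\item[$(*)$] A choice of cells gives a valid plan if and only if row-adjacent positions get the same row and column-adjacent positions get the same column.
\end{itemize}

\noindent{\bf Finding a grid.}
Let $\delta_0$ and $\delta_1$ be the positions of the first and last vertices of the walks. The record at $\delta_0$ does not depend on the column, so $\delta_0$ is column-adjacent to no position. Similarly, $\delta_1$ is row-adjacent to no position. Thus no connected component of either adjacency relation contains both.

The walks $P_{11}$ and $P_{22}$ have no colour in common, so every colour along the walks depends on the row or the column. In each copy, $\alpha$ is therefore adjacent in some sense to $\beta$ (through $v$) and to $\gamma$ (through $w$). So the two relations together connect $\delta_0$ to $\delta_1$.

If every row component and every column component were disjoint or comparable, the largest component containing $\delta_0$ would be closed under both relations. It would then contain $\delta_1$, which is impossible. Hence there are a row component $X_1$, a column component $X_2$ and positions
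\[
\scell\in X_1\cap X_2,\qquad \srow\in X_1\setminus X_2,\qquad \scol\in X_2\setminus X_1 .
\]
Each position in $X_1$ is row-adjacent to another. So its record, and hence its user, determines the row. Likewise, the user at a position in $X_2$ determines the column.

Let $c_{ij}$ be the user at $\scell$ in cell $(i,j)$, let $a_i$ be the user at $\srow$ in cell $(i,1)$, and let $b_j$ be the user at $\scol$ in cell $(1,j)$. By $(*)$, a valid plan that assigns $a_i$ to $\srow$ and $c_{i'j'}$ to $\scell$ has $i=i'$. Conversely, if $i=i'$, we get such a plan by choosing the cell $(i,j')$ on $X_2$ and $(i,1)$ elsewhere. The argument for $b_j$ is symmetric. So $W'$ has an $m$-grid, contrary to the choice of $m$.
\end{proof}

\subsection{Finding the Hierarchy}

\begin{lemma}\label{lem:hier}
If every gadget with at most $G$ positions is nested, then there is a nested shape $Q$ on $S$ whose links are live and which satisfies every constraint in $C$.
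\end{lemma}
\begin{proof}
Call a link \emph{$g$-enforced} if it is a restriction of a gadget with at most $g$ positions. There are at most $\Lambda$ links. So there is some $g=2k^{2r}$, with $0\le r\le\Lambda$, for which every $k^2g$-enforced link is already $g$-enforced. We call these links \emph{enforced}. They are live, and $k^2g\le G$. We make two observations.

\begin{itemize}
\item[(i)] \emph{Any two steps $s,t$ have an enforced link $(s,t,K)$.} The lists are non-empty, so $s$ and $t$ have a live link. A minimal one is a gadget.
\item[(ii)] \emph{If $(s,t,K)$ and $(t,t',K')$ are enforced, then $K$ and $K'$ are comparable and $(s,t',K\cap K')$ is enforced.} Glue two witnessing gadgets at the middle position, obtaining $\Sigma$. An admissible $\Sigma'\le\Sigma$ that satisfies the constraints satisfied by $\Sigma$ agrees with $\Sigma$ on both gadgets. As a gluing is the least shape with these restrictions, $\Sigma'=\Sigma$. So $\Sigma$ is a gadget with at most $2g\le k^2g$ positions. It is nested, and both claims follow.
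\end{itemize}

For distinct steps $s,t$, the sets $K$ for which $(s,t,K)$ is enforced form a non-empty chain, by (i) and (ii). Let $Q_{st}$ be the largest of them, and let $Q_{ss}=e_s$. By (ii), these sets define a nested shape $Q$ on $S$. Its links are live.

Let $c\in C$ have scope $T$. The full shape on $T$ is admissible by uniformity, lies above $Q|_T$, and satisfies $c$. So we may choose a minimal admissible shape $P\ge Q|_T$ that satisfies $c$. It is constructible. We will show that $P=Q|_T$ by extending $P$ to a gadget.

Consider distinct $s,t\in T$, and let $K=Q_{st}$. We want to force agreement on $K$ between these two positions. They may share more than $K$ in $P$, so a gadget for $(s,t,K)$ may not fit on them directly. Instead, glue on the link $(s,t,K)$ at position $s$, creating a new position $\delta$ with step $t$. Since $P\ge Q|_T$, the link between $\delta$ and position $t$ is $(t,t,K)$. This link is enforced, by (ii) applied to $(t,s,K)$ and $(s,t,K)$.

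Thus the links on $\{s,\delta\}$ and on $\{\delta,t\}$ are restrictions of gadgets with at most $g$ positions, and these gadgets are nested. By Lemma~\ref{lem:nested}, we can glue on links of the two gadgets, using new positions, until both gadgets appear as restrictions. Do this for every pair in $T$. The resulting shape $\Sigma$ is constructible and has at most $k+2g\binom k2\le k^2g$ positions.

We claim that $\Sigma$ is rigid. Let $\Sigma'\le\Sigma$ be admissible and satisfy all the $\Gamma$-constraints that $\Sigma$ satisfies. Then $\Sigma'$ agrees with $\Sigma$ on every added gadget. For each pair $s,t$, this gives
\[
K'_{st}\supseteq K'_{s\delta}\cap K'_{\delta t}=Q_{st}.
\]
So $Q|_T\le\Sigma'|_T\le P$. The shape $\Sigma'|_T$ is admissible and satisfies $c$, and hence equals $P$ by minimality. Finally, $\Sigma$ was obtained from $P$ by gluing on links, and $\Sigma'$ agrees with each of these links. Therefore $\Sigma'\ge\Sigma$, which proves the claim.

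It follows that every link of $P$ is $k^2g$-enforced, and so enforced. By the choice of $Q$, we have $P\le Q|_T$. Thus $Q|_T=P$, and $Q$ satisfies $c$.
\end{proof}

Note that we did not assume that $\cL$ retains a plan. For large $n$, the existence of a uniform table already implies that the workflow is satisfiable, although the plan we obtain need not have pattern $E$.

\section{FPT Algorithm}\label{sec:alg}

Let $\varepsilon\in(0,1]$ be rational. Take $\Delta$ from Lemma~\ref{lem:branch}, put $\eta=\varepsilon/(2\Delta)$, and define $D$ and $h$ by~\eqref{eq:par}. This is not circular, because $\Delta$ does not depend on $D$ or $h$. Algorithm~\ref{alg:main} puts the pieces together.

\begin{algorithm}[ht]
\caption{Solving WSP through uniform tables}\label{alg:main}
\SetKwInOut{Input}{input}
\SetKwInOut{Output}{output}
\Input{a workflow $W=(S,U,A,C)$}
\Output{a valid plan, or UNSAT}
\ForEach{eligible partition $E$ and candidate labelling $\lambda$}{
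  apply Lemma~\ref{lem:branch} to the initial table\;
}
\If{no uniform table was produced}{\Return{\rm UNSAT}\;}
let $\cL$ be any of the uniform tables produced\;
\If{some nested shape on $S$ has live links and satisfies $C$}{
  \Return{the plan given by Proposition~\ref{prop:greedy}, if the scan succeeds}\;
}
solve $W$ by trying all $n^k$ plans\;
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Suppose that $W$ has a valid plan. Its pattern is eligible, some candidate labelling fits it, and the corresponding initial table retains it. So Lemma~\ref{lem:branch} produces a uniform table, and the algorithm does not wrongly return UNSAT. A realization of a shape on $S$ that satisfies $C$ gives a valid plan. Hence the algorithm is correct on every input.

Apart from the last line, the running time is at most
\[
f_1(k)\;n^{\rho-1}\,n^{\eta\Delta}\,(\log n)^{f_1(k)}\ \le\ f_2(k)\,n^{\rho-1+\varepsilon}
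\]
for computable functions $f_1$ and $f_2$. Suppose that $(\cO,\Gamma)$ is $\rho$-bounded and does not express grids. By Lemmas~\ref{lem:key} and~\ref{lem:hier} and Proposition~\ref{prop:greedy}, the last line is reached only if $n$ is below a threshold that depends on $k$ but not otherwise on the instance. Its cost is then bounded by a function of $k$. Under (B), the threshold is given by $D\ge2G\kappa$ and is computable.
\end{proof}

\section{Partially Nested Equivalence Relations}\label{sec:partial}

In practice, some partitions are known to refine others: teams lie within departments, say, and offices within sites. Let $\preceq$ be a partial order on $[d]$. Let $\cO_\preceq$ consist of the organizations in which no value occurs in two different attributes, and $\sim_q$ refines $\sim_{q'}$ whenever $q\preceq q'$. This class satisfies (B) with $\rho=2$. By Theorem~\ref{thm:main}, \emph{every} language over it is either W[1]-hard or solvable in time $f(k)\,n^{1+\varepsilon}$.

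For one natural family of languages, the boundary is explicit and $f$ is much smaller. For $I\subseteq[d]$, let $\Gamma_I$ consist of all types that remain satisfied when we split a block that involves no attribute in $I$. This language contains every constraint that is class-independent for some $\sim_q$ with $q\in I$. It also contains constraints such as ``different classes'' and ``at least three classes'' for all the other attributes. The setting of~\cite{CI} is the case in which $\preceq$ is a linear order and $I=[d]$.

\begin{theorem}\label{thm:partial}
If $I$ is a chain of $\preceq$, then $\WSP(\cO_\preceq,\Gamma_I)$ can be solved in time $2^{O(kd\log(kd))}\,n^{1+\varepsilon}$ for every fixed $\varepsilon>0$. Otherwise, it is W[1]-hard.
\end{theorem}
\begin{proof}
Suppose that $q,q'\in I$ are incomparable. Let attribute $t$ of user $c_{ij}$ encode the triple $(t,i,j)$, with $j$ omitted if $q\preceq t$ and $i$ omitted if $q'\preceq t$. These users form an organization in $\cO_\preceq$. The constraints $\srow\sim_q\scell$ and $\scol\sim_{q'}\scell$ give a grid with $a_i=c_{i1}$ and $b_j=c_{1j}$, and Theorem~\ref{thm:main}(a) applies.

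Now let $I$ be a chain. For each eligible $E$ and each candidate labelling, we look for records in the initial table, one for each step, that agree on all common labels belonging to attributes in $I$. The pattern of such records is obtained from $E$ by splitting other blocks, so they give a valid plan. Conversely, a valid plan supplies such records for some $E$ and labelling. The number of cases is $\kappa^\kappa(\kappa\log n)^{O(\kappa)}\le2^{O(\kappa\log\kappa)}n^{\varepsilon/2}$.

We may assume that each block of $E$ involves a single attribute, and that the blocks for $I$ are nested according to $\preceq$, since otherwise no plan has pattern $E$. These blocks then form a forest whose leaves are the steps. The classes of the relations $\sim_q$, $q\in I$, form a forest of the same depth whose leaves are the users. Mark a pair $(s,u)$ if $u$ has a record in $L_s$. Working upwards, mark a pair of a block and a class at the same level if every child of the block is marked with some child of the class. The required records exist if and only if every root of the first forest is marked with some root of the second. This takes time linear in $n$ and polynomial in $\kappa$.
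\end{proof}

To finish Example~\ref{ex:lang}, add a third attribute that encodes the pair of department and project. Then $R_3$ says that $s_1\nsim_1s_2$ or $s_1\sim_3s_2$. So $R_1$, $R_2$ and $R_3$ all belong to $\Gamma_I$ for the chain $I=\{1,3\}$.

\section{Conclusion}\label{sec:con}

We have classified WSP for constraints that compare a fixed number of attributes for equality, over hereditary classes of organizations, whenever the arity is bounded or the class has finitely many forbidden sub-organizations. Either the constraints express grids and the problem is W[1]-hard, or it is FPT. In the second case, every sufficiently large satisfiable instance has a plan that is nested with respect to suitable derived attributes. In this sense, the hierarchies of~\cite{CI} account for all the cases that are not W[1]-hard.

The function $f$ in Theorem~\ref{thm:main} is very large, and we make no claim that the general algorithm is practical. We do not know whether the bound $2^{O(k\log k)}$ of Theorem~\ref{thm:partial}, for fixed $d$, holds for every tractable language over unrestricted organizations. We have not given a procedure that decides whether a pair expresses grids. Our results also leave open the case in which neither (A) nor (B) holds, and constraints that compare attributes by order.

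\end{document}
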